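# Tight Complexity of Accelerated Push–Pull with Switching and Skipped Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic Push–Pull (ASPP) attains linear speedup on a fixed directed network when the agents communicate at every iteration. We determine its worst-case complexity, under the best constant parameters, when the network switches periodically and the agents communicate once every $K$ iterations. The upper and lower bounds match on every such network, uniformly in $K$. For $K=1$, the speedup with $n$ agents is of order $\sqrt{n\,n^*_{\rm eff}}$, where $n^*_{\rm eff}$ is the effective node count of plain stochastic Push–Pull on the network with links and time reversed. Recursive momentum can therefore restore linear speedup, and it can also destroy it. With $\mathcal O(\epsilon^{-3})$ samples, the least number of communication rounds is $\Theta(\epsilon^{-7/3})$ if the tracking matrices are doubly stochastic, and $\Theta(\epsilon^{-3})$ otherwise. Evaluating the gradients at a moving average of the local iterates removes both losses, giving network-independent linear speedup with $\mathcal O(\epsilon^{-2})$ rounds.

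## 1 Introduction

Training on distributed data is commonly modeled by $n\ge2$ agents that solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ has stochastic gradients of a possibly nonconvex function $f_i$. Over directed networks, Push–Pull [2, 3] mixes the models with a row-stochastic matrix and tracks the gradient with a column-stochastic matrix. Dong, Xia and Tao [1] added recursive momentum to this scheme. Their algorithm, ASPP, needs $\mathcal O(n^{-1}\epsilon^{-3})$ iterations, with a leading constant that does not depend on the network.

This independence rests on one estimate, Lemma 6 of [1]: to leading order, each agent moves at the speed of the consensus point. The estimate uses the fact that the same matrices act at every iteration. To save communication, [1] designs a separate algorithm, LASPP, and notes that it differs from ASPP with some exchanges omitted. This paper asks what happens to ASPP itself when exchanges are omitted or the matrices change.

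### 1.1 Related Work

Stochastic Push–Pull without momentum (SPP) has linear speedup on fixed digraphs [4, 5]. Wang, He, Alghunaim and Yuan [6] showed that on periodic digraphs its squared gradient norm decays as $\Theta((n_{\rm eff}T)^{-1/2})$, for an effective node count $n_{\rm eff}\le n$. Theirs is the closest result to ours, and we follow them in describing the network through a periodic Poisson equation. They treat neither momentum nor skipped exchanges.

Recursive momentum [7, 8] attains the optimal $\epsilon^{-3}$ sample complexity under mean-squared smoothness [9]. It gives linear speedup with a fixed doubly stochastic matrix [10]. Push-ASGD [11] allows time-varying digraphs, but its analysis gives no linear speedup.

Gradient tracking with local steps is studied in [12, 13] for doubly stochastic matrices. The combination of $\epsilon^{-3}$ samples and $\epsilon^{-2}$ rounds is attained with a server in [14] and on fixed digraphs by LASPP. It is also claimed, up to logarithms, for STEM with batch size one [15], which periodically averages local recursive-momentum iterations. Section 5 gives a counterexample to that claim as printed. For convex problems with identical data and a server, Dahan et al. [16] observed that synchronization enlarges the variance bound of the recursive estimator, and they use a minibatch at that step. Averaged query points come from [17] and were combined with recursive momentum in [18].

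### 1.2 Contributions and Organization

- We prove matching upper and lower bounds for ASPP on every periodic network and for every $K$ (Theorem 2). For fixed $K$, the leading term is determined up to absolute constants. For $K=1$, it is governed by the effective node count of the reversed network.
- We obtain the tradeoff between samples and rounds (Corollary 2). At the optimal sample complexity, skipping reduces the rounds to order $\epsilon^{-7/3}$ and no further, even on the complete graph. If one tracking matrix is not doubly stochastic, it saves at most a constant factor.
- We show that one local averaging step restores linear speedup and $\mathcal O(\epsilon^{-2})$ rounds on every periodic network (Theorem 3). It needs no additional messages and no eigenvector estimation.

Section 2 states the assumptions. Sections 3 and 4 analyze ASPP and its smoothed variant, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

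*Notation.* Bold symbols stack the agents' vectors as rows, and a bar denotes their average. Let $\mathbf 1$ be the all-ones vector and $\Pi:=I-\mathbf 1\mathbf 1^\top/n$. For a random matrix $Z$, let $|Z|:=(\mathbb E\|Z\|_F^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The letter $C$ denotes a positive constant that depends only on the network, including $n$, and may change between occurrences. It never depends on $K$.

## 2 Preliminaries and Assumptions

Fix $L,\sigma,\Delta>0$ and a starting point $x^0$. The assumptions on the problem are those of [1].

**Assumption 1.** All samples are independent. For all $i,x,x'$, we have $f_i(x^0)-\inf f_i\le\Delta$, $\mathbb E g_i(x,\xi)=\nabla f_i(x)$, and

$$\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \mathbb E\|g_i(x,\xi)-g_i(x',\xi)\|^2\le L^2\|x-x'\|^2 .$$

**Assumption 2.** The network $(A_r,B_r)_{r\in\mathbb Z}$ has period $P$. Each $A_r$ is row-stochastic and each $B_r$ is column-stochastic. All have positive diagonals and strongly connected graphs.

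Both assumptions hold throughout. By the Perron–Frobenius theorem, there are periodic positive probability vectors with $\phi_r^\top=\phi_{r+1}^\top A_r$ and $\pi_{r+1}=B_r\pi_r$, and there is $\rho\in(0,1)$ such that

$$\|A_{r-1}\cdots A_k-\mathbf 1\phi_k^\top\|+\|B_{r-1}\cdots B_k-\pi_r\mathbf 1^\top\|\le C\rho^{r-k}\qquad(r\ge k).\tag{2}$$

## 3 Accelerated Stochastic Push–Pull with Periodic Communication

### 3.1 Algorithm Design

Round $r$ consists of the iterations $I_r:=\{rK,\dots,rK+K-1\}$. Set $(A^{(t)},B^{(t)})=(A_r,B_r)$ if $t=rK$, and $(A^{(t)},B^{(t)})=(I,I)$ otherwise.

**Algorithm 1 (ASPP with communication period $K$).** Start all agents at $x^0$, and let $m_i^0$ be the average of $b_0$ stochastic gradients there. Run $r_0\ge0$ preliminary exchanges, so that $\mathbf y^1=B_0B_{-1}\cdots B_{1-r_0}\mathbf m^0$. Put $\mathbf x^1=\mathbf x^0-\alpha\mathbf y^1$. For $t\ge1$, with query points $\mathbf z^t=\mathbf x^t$, compute

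$$\begin{aligned}
m_i^t&=g_i(z_i^t,\xi_i^t)+\beta\bigl(m_i^{t-1}-g_i(z_i^{t-1},\xi_i^t)\bigr),\\
\mathbf y^{t+1}&=B^{(t)}\mathbf y^t+\mathbf m^t-\mathbf m^{t-1},\\
\mathbf x^{t+1}&=A^{(t)}\mathbf x^t-\alpha\mathbf y^{t+1}.
\end{aligned}\tag{3}$$

For $P=K=1$ and $r_0=0$, this is the algorithm of [1].

We run $T=RK$ iterations, where $R$ is a multiple of $P$. Let $\hat x^t$ be any prescribed convex combination of the local iterates, such as their average or the Perron average used in [1]. A run is *$\epsilon$-accurate* if $\frac1T\sum_{t<T}|\nabla f(\hat x^t)|^2\le\epsilon^2$.

Let $T^*(\epsilon,K)$ be the least $T$ for which some $\alpha>0$, $\beta\in[0,1)$, $b_0$ and $r_0$ make Algorithm 1 $\epsilon$-accurate on every problem satisfying Assumption 1.

### 3.2 Convergence Analysis

#### 3.2.1 Preliminaries

Define

$$c:=\frac nP\sum_{r<P}\phi_r^\top\pi_r,\qquad p_r:=\frac{n\pi_{r+1}}c,\qquad\gamma:=c\alpha,\qquad a:=1-\beta .$$

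The first lemma describes the steady motion of the agents under a constant gradient.

**Lemma 1.** There is a unique periodic sequence $h_r\in\mathbb R^n$ with

$$h_{r+1}=A_rh_r+p_r-\mathbf 1,\qquad\phi_0^\top h_0=0.\tag{4}$$

Put $v_r:=\mathbf 1+h_{r+1}-h_r$, $j_r:=(A_r-I)h_r=v_r-p_r$, and

$$\kappa_1:=\frac1{nP}\sum_{r<P}\|v_r\|^2,\qquad\chi:=\frac1{nP}\sum_{r<P}\|j_r\|^2,\qquad\kappa_K:=\kappa_1+(K-1)\chi .$$

Then $\kappa_1\ge1$. Moreover, $\chi=0$ if and only if every $B_r$ is doubly stochastic, and in that case $\kappa_K=1$.

*Proof.* See Appendix A.1. ∎

Here $v_r$ is the average velocity during round $r$, and $j_r$ is the part due to mixing. On a fixed network, $\kappa_1=1$ and $\chi=\frac1n\|\pi_0/(\phi_0^\top\pi_0)-\mathbf 1\|^2$.

In our indexing, the effective node count of [6, Definition 4.2] is

$$n_{\rm eff}:=\frac{\bigl(\frac1P\sum_{r<P}\mathbf 1^\top\psi_r\bigr)^2}{\frac1P\sum_{r<P}\|\psi_r\|^2},\qquad
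\psi_r:=\phi_{r+1}+\sum_{k\ge1}(B_{r+1}-I)^\top B_{r+2}^\top\cdots B_{r+k}^\top\phi_{r+k+1}.$$

Let $n^*_{\rm eff}$ be this quantity for the *reversed network* $(A^*_r,B^*_r):=(B_{-r}^\top,A_{-r}^\top)$.

**Lemma 2.** We have $\kappa_1=n/n^*_{\rm eff}$.

*Proof.* See Appendix A.1. ∎

#### 3.2.2 Convergence Guarantees

Let $\mu_r:=\bar m^{rK}$ and $D_r:=\max_{rK\le t\le(r+1)K}|\mathbf m^t-\mathbf m^{rK}|$. For $t\in I_r$, let $\mathbf u^t:=\mathbf y^{t+1}-n\pi_{r+1}\mu_r$. Define

$$\mathcal M:=K\sum_{r<R}|\mu_r|^2,\qquad\mathcal D:=K|\mathbf u^0|^2+K\sum_{r<R}D_r^2,\qquad\mathcal V:=\sum_{t<T}|\mathbf z^{t+1}-\mathbf z^t|^2 .$$

We first bound the movement of the query points. This replaces Lemma 6 of [1].

**Lemma 3.** Algorithm 1 satisfies $\mathcal V\le4n\kappa_K\gamma^2\mathcal M+C\gamma^2K(\mathcal D+\kappa_K|\mu_0|^2)$.

*Proof.* See Appendix B.1. ∎

The movement enters the descent inequality through the error of the recursive estimator.

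**Lemma 4.** Let $\theta:=\gamma KL$. If $\theta\le1/C$ and $aK\le1$, then

$$\mathcal D\le C\bigl(\theta^2\mathcal M+KTa^2\sigma^2+aK^2\sigma^2/b_0+K|\mathbf u^0|^2\bigr),\tag{5}$$

$$\frac12\sum_{t<T}|\nabla f(\hat x^t)|^2\le\frac{2\Delta}\gamma+\frac{4aT\sigma^2}n+\frac{2\sigma^2}{nab_0}+\frac{4L^2\mathcal V}{n^2a}-\frac{\mathcal M}4+C(\mathcal D+\theta^2\mathcal M).\tag{6}$$

*Proof.* See Appendix B.2. ∎

Making the total coefficient of $\mathcal M$ nonpositive gives the upper bound.

**Theorem 1.** There is $\delta\in(0,1)$, depending only on the network, with the following property. If $aK\le\delta$, $\rho^{2r_0}\le1/K$ and

$$\gamma L\le\min\Bigl\{\sqrt{\frac{na}{160\kappa_K}},\ \Bigl(\frac{\delta a}{K^3}\Bigr)^{1/4},\ \frac\delta K\Bigr\},\tag{7}$$

then

$$\frac1T\sum_{t<T}|\nabla f(\hat x^t)|^2\le\frac{5\Delta}{\gamma T}+\frac{9a\sigma^2}n+\frac{5\sigma^2}{nab_0T}.\tag{8}$$

*Proof.* See Appendix B.3. ∎

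#### 3.2.3 Matching Lower Bounds

We now show that the complexity resulting from (7) cannot be improved. Write

$$M:=L\Delta/\epsilon^2,\qquad S:=\sigma/\epsilon .$$

The first bound is a standard chain argument [19, 20].

**Lemma 5.** If $M\ge C$, then $T^*(\epsilon,K)\ge KM/C$.

*Proof.* See Appendix C.1. ∎

The other bounds use two coordinates $x=(w,q)$, with $x^0=0$. The coordinate $w$ moves deterministically, and its motion creates noise in $q$. Let $\xi=(\xi',\xi'')$ be uniform on $[0,1]\times[0,2\pi]$, and set

$$f_i(w,q)=\varphi_i(w)+\tfrac\lambda2q^2,\qquad g_i=\nabla f_i+(0,\nu(w,\xi)),\qquad\nu(w,\xi):=\sigma\sin\Bigl(\frac{\xi'Lw}{2\sigma}+\xi''\Bigr).\tag{9}$$

Let $\operatorname{tri}$ be a triangle wave of mean zero, period $40$ and slopes $\pm1/4$. With $s:=(1,-1,0,\dots,0)^\top$, $G>0$ and $\ell:=\gamma KG$, take

$$\varphi_i'(w)=\min\bigl\{0,\,-G+\tfrac L4(w-2\gamma GT)_+\bigr\}+s_i\vartheta G\operatorname{tri}(w/\ell).\tag{10}$$

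Suppose that $0\le\lambda\le L/2$, $0\le\vartheta\le\min\{1,\gamma KL\}$, $R\ge7$ and $G^2\le\min\{\Delta/(8\gamma T),L\Delta/8\}$. Then $\nabla f_i$ and $\nu(\cdot,\xi)$ are both $L/2$-Lipschitz. The initial gap is at most $2\gamma G^2T+2G^2/L+25\vartheta G\ell\le\Delta$. Hence Assumption 1 holds.

Let $w^t\in\mathbb R^n$ collect the first coordinates of the agents. This sequence is deterministic and does not depend on $\lambda$. The next lemma converts its movement into gradient error.

**Lemma 6.** Let $W$ be an integer with $\max\{CK,1/(\gamma L)\}\le W\le T/4$, and let $\lambda=1/(18\gamma W)$. For $T/2\le t<T$,

$$|\nabla f(\hat x^t)|^2\gtrsim\frac{\sigma^2\min\{aW,1\}^2}{nW}.\tag{11}$$

If $aW\le1/2$, then also

$$|\nabla f(\hat x^t)|^2\gtrsim\frac1{n^2}\sum_{t-W\le l\le t-W/2}\min\{L^2\|w^l-w^{l-1}\|^2,\sigma^2\}.\tag{12}$$

*Proof.* See Appendix C.2. ∎

It remains to bound the movement from below.

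**Lemma 7.** Let $R\ge C$.

(i) If $\vartheta=0$, then $w_i^t\le2\gamma GT$ for all $t\le T$. Over each period of $PK$ iterations in $[T/8,T]$,
$$\sum_t\|w^{t+1}-w^t\|^2\ge\tfrac14nPK\kappa_K\gamma^2G^2.$$

(ii) Let $\chi=0$, $K\ge C$ and $0<\vartheta\le\vartheta_0$, where $\vartheta_0\in(0,1]$ depends only on the network. Then any eight consecutive rounds contain a step with $\|w^{t+1}-w^t\|\ge\vartheta\ell/C$.

*Proof.* See Appendix C.3. ∎

Together with Theorem 1, these lemmas give the main result.

**Theorem 2.** There is $\epsilon_0>0$, depending only on the network and on $L,\sigma,\Delta$, such that for all $\epsilon\le\epsilon_0$ and all $K\ge1$,

$$\frac MC\Bigl(\frac{\sqrt{\kappa_K}}nS+K^{3/4}S^{1/2}+K\Bigr)\le T^*(\epsilon,K)\lesssim M\Bigl(\frac{\sqrt{\kappa_K}}nS+CK^{3/4}S^{1/2}+CK\Bigr).\tag{13}$$

If $K\le S^2/C$, then also $T^*(\epsilon,K)\gtrsim MS\sqrt{\kappa_K}/n$. The upper bound is attained with $b_0=T$ and $r_0\le C\log K$.

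*Proof.* See Appendix C.4. ∎

The lower bounds do not charge for the initialization. In the upper bound, each agent uses $\mathcal O(T)$ stochastic gradients in total. For fixed $K$, the first term of (13) dominates, and Lemma 2 gives the following.

**Corollary 1.** For fixed $K$ and all sufficiently small $\epsilon$,

$$T^*(\epsilon,K)\asymp\frac{L\Delta\sigma}{n\epsilon^3}\sqrt{\frac n{n^*_{\rm eff}}+(K-1)\chi}.$$

In particular, $T^*(\epsilon,1)\asymp L\Delta\sigma\big/\bigl(\sqrt{n\,n^*_{\rm eff}}\,\epsilon^3\bigr)$.

Substituting $K=T/R$ into (13) gives the tradeoff between samples and rounds.

**Corollary 2.** Fix the network and $L,\sigma,\Delta$. Consider tunings of Algorithm 1 that are $\epsilon$-accurate on every problem, as $\epsilon\to0$.

(i) If some $B_r$ is not doubly stochastic, then $TR=\Omega(\epsilon^{-6})$. Subject to $T=\mathcal O(\epsilon^{-3})$, the optimal number of rounds is $\Theta(\epsilon^{-3})$, attained by $K=1$.

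(ii) If every $B_r$ is doubly stochastic, then $TR^3=\Omega(\epsilon^{-10})$. Subject to $T=\mathcal O(\epsilon^{-3})$, the optimal number of rounds is $\Theta(\epsilon^{-7/3})$, attained by $K=\lceil\epsilon^{-2/3}\rceil$.

In both cases, $R=\mathcal O(\epsilon^{-2})$ forces $T=\Omega(\epsilon^{-4})$.

**Remark 1.** The exponent $7/3$ can be understood as follows. Tracking cancels the differences between local gradients, but not the differences in how they change during a round. With gradients of size $\epsilon$, the directions drift apart by about $\gamma KL\epsilon$ and the models by about $\gamma^2K^2L\epsilon$. One exchange then contributes $\gamma^4K^4L^2\epsilon^2$ to $\mathcal V$, while the other steps of the round contribute $K\gamma^2\epsilon^2$. For $\gamma$ of order $\epsilon$, these balance at $K$ of order $\epsilon^{-2/3}$.

## 4 Accelerated Stochastic Push–Pull with Smoothed Queries

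### 4.1 Algorithm Design

Both losses come from uneven motion of the query points. We therefore smooth these points, using an exponential form of the averaging in [17, 18].

**Algorithm 2 (smoothed ASPP).** Choose $H\ge K$. Run Algorithm 1 with $r_0=0$, $\mathbf z^0=\mathbf x^0$ and

$$\mathbf z^{t+1}=\mathbf z^t+\frac1H(\mathbf x^{t+1}-\mathbf z^t).\tag{14}$$

Each agent stores one more vector. The number and size of the messages and the number of samples are unchanged.

### 4.2 Convergence Analysis

Smoothing removes both $\kappa_K$ and the factor $K$ in front of $\mathcal D$ from Lemma 3.

**Lemma 8.** Algorithm 2 satisfies $\mathcal V\le(4n+CK^2/H^2)\gamma^2\mathcal M+C\gamma^2\mathcal D$. It also satisfies Lemma 4 with $\theta:=\gamma HL$.

*Proof.* See Appendix B.4. ∎

**Theorem 3.** There is $\delta\in(0,1)$, depending only on the network, such that Algorithm 2 satisfies (8) whenever

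$$H\ge K/\delta,\qquad aK\le\delta,\qquad\gamma L\le\min\bigl\{\sqrt{na/160},\ \delta/H\bigr\}.$$

Consequently, for small $\epsilon$ and every $K$, it can be tuned to be $\epsilon$-accurate with

$$T\lesssim\frac{L\Delta\sigma}{n\epsilon^3}+\frac{CKL\Delta}{\epsilon^2}.$$

*Proof.* See Appendix B.4. ∎

**Remark 2.** Taking $K=\lceil S/(nC)\rceil$ gives $\lesssim L\Delta\sigma/(n\epsilon^3)$ samples per agent and at most $CL\Delta/\epsilon^2$ rounds. The same orders are proved for LASPP in [1] on fixed networks, with a separate local step size at most $(1-\beta)/(100\sqrt nKL)$. Algorithm 2 uses a single step size and covers every periodic network.

## 5 Examples

**Momentum can destroy or restore linear speedup.** Let $A_r=\mathbf 1\mathbf 1^\top/n$ and $B_r=\pi_{r+1}\mathbf 1^\top$, where $\pi_r$ alternates between $\frac12(\mathbf 1/n+e_1)$ and $\frac12(\mathbf 1/n+e_2)$. Then $c=1$, $h_{r+1}=p_r-\mathbf 1$ and $v_r=\mathbf 1\pm\frac n2(e_1-e_2)$. Hence $\kappa_1=1+n/2$, while $n_{\rm eff}=n$. By [6], Corollary 1 and Theorem 3, the speedups for $K=1$ have the following orders.

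| Network | SPP | ASPP | Smoothed ASPP |
|---|---|---|---|
| This network | $n$ | $\sqrt n$ | $n$ |
| Its reversal | $1$ | $n$ | $n$ |

**Skipping every second exchange.** Take the fixed graph with self-loops and the edges $i\to i+1$ and $i\to1$, with the in-degree and out-degree weights used in [1]. The entries of $\phi_0$ are $1/n$ for $i=1$ and $2(n-i+1)/n^2$ for $i\ge2$, so $c\le2$. The first row of $B_0$ has entries at least $1/3$, so the first entry of $p_0$ is at least $n/6$. Thus $\chi\ge n/144$ for $n\ge12$. Passing from $K=1$ to $K=2$ lowers the speedup of ASPP from $n$ to $\mathcal O(\sqrt n)$.

**Periodic averaging with a server.** STEM averages the estimators instead of tracking them, so Theorem 2 does not cover it. With two workers, batch size one, period $I$ and $T=4I^3$, Theorem 3.1 of [15] asserts a mean squared gradient of $\widetilde{\mathcal O}(T^{-2/3})$.

**Proposition 1.** There is a one-dimensional problem satisfying the assumptions of [15], with $L=\sigma=\zeta=1$, on which Algorithm 1 of [15], as printed and with these parameters, has mean squared gradient $\gtrsim T^{-1/3}$ for all large $I$.

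*Proof.* See Appendix D. ∎

The minibatch version of STEM, with $I=1$, is not affected.

## 6 Conclusion

Under periodic communication, the complexity of ASPP is set by how unevenly the agents move. This leads to the effective node count of the reversed network and to the communication exponents $3$ and $7/3$. Smoothing the query points removes these losses.

The lower bounds concern constant $\alpha$ and $\beta$, and the oracle (9) is not a gradient field for each sample, which Assumption 1 permits. We have not determined how the constants $C$ depend on the network, or whether the preliminary exchanges in Theorem 1 can be omitted when $K\ge2$.

## Appendix A. Supporting Results

### A.1 Proofs of Lemmas 1 and 2

Periodicity in (4) is equivalent to

$$(I-A_{P-1}\cdots A_0)h_0=\sum_{r<P}A_{P-1}\cdots A_{r+1}(p_r-\mathbf 1).$$

The matrix on the left has kernel $\operatorname{span}(\mathbf 1)$ and range $\phi_0^\perp$. The inner product of the right side with $\phi_0$ is $\sum_r(\phi_{r+1}^\top p_r-1)=0$. This proves existence and uniqueness. The $v_r$ average to $\mathbf 1$, so $\kappa_1\ge1$.

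If $\chi=0$, every $h_r$ is a multiple of $\mathbf 1$. By (4), so is every $p_r$, and hence $B_r\mathbf 1=\mathbf 1$. Conversely, doubly stochastic $B_r$ give $c=1$, $p_r=\mathbf 1$ and $h_r=0$.

Unrolling (4) and using (2) gives

$$v_r=p_r+\sum_{k\ge1}(A_r-I)A_{r-1}\cdots A_{r-k+1}p_{r-k}.$$

The reversed network has $\phi^*_r=\pi_{1-r}$. Comparing the two series term by term gives $\psi^*_r=\frac cnv_{-r-1}$. Therefore $n^*_{\rm eff}=n^2/(n\kappa_1)$. ∎

### A.2 Identities over one round

These identities hold for any input sequence $\mathbf m$. Since $\mathbf 1^\top\mathbf y^{t+1}=\mathbf 1^\top\mathbf m^t$, we have $\mathbf u^{rK}=(I-\pi_{r+1}\mathbf 1^\top)\mathbf y^{rK+1}$. Thus $|\mathbf u^0|\le C\rho^{r_0}|\mathbf m^0|$, and

$$\mathbf u^t=\mathbf u^{rK}+\mathbf m^t-\mathbf m^{rK}\quad(t\in I_r),\qquad\mathbf u^{(r+1)K}=B_{r+1}\mathbf u^{rK}+E_r.\tag{A.1}$$

Here, with $t'=(r+1)K-1$,
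$$E_r=(I-\pi_{r+2}\mathbf 1^\top)\bigl[B_{r+1}(\mathbf m^{t'}-\mathbf m^{rK})+\mathbf m^{t'+1}-\mathbf m^{t'}\bigr].$$
It has zero column sums and $|E_r|\le CD_r$. By (2) and Young's convolution inequality, $\sum_{t<T}|\mathbf u^t|^2\le C\mathcal D$.

Put $X_r:=\mathbf x^{rK}+\gamma Kh_r\mu_r$. Summing (3) over a round and using (4) gives

$$X_{r+1}=A_rX_r-\gamma K\mathbf 1\mu_r+F_r,\qquad F_r:=\gamma Kh_{r+1}(\mu_{r+1}-\mu_r)-\alpha\sum_{t\in I_r}\mathbf u^t.\tag{A.2}$$

We have $\sum_r|F_r|^2\le C\gamma^2K\mathcal D$. The matrix $\Pi A_{r-1}\cdots A_k$ annihilates $\mathbf 1$ and has norm at most $C\rho^{r-k}$. Also $K\|\Pi h_0\|^2\le CK\chi\le C\kappa_K$. Hence

$$\sum_{r\le R}|\Pi X_r|^2\le C\gamma^2K(\mathcal D+\kappa_K|\mu_0|^2).\tag{A.3}$$

For $t\in I_r$, let $\tilde v_t:=p_r+1_{\{t=rK\}}Kj_r$. Then

$$\mathbf x^{t+1}-\mathbf x^t=-\gamma\tilde v_t\mu_r-\alpha\mathbf u^t+1_{\{t=rK\}}(A_r-I)X_r.\tag{A.4}$$

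Moreover,
$$\sum_{t\in I_r}\|\tilde v_t\|^2=\|v_r+(K-1)j_r\|^2+(K-1)\|v_r-j_r\|^2=K\|v_r\|^2+K(K-1)\|j_r\|^2.$$
Summing over a period gives

$$\sum_t\|\tilde v_t\|^2=nPK\kappa_K.\tag{A.5}$$

Finally, let $\check x_r:=\phi_r^\top X_r$, so that $\check x_0=x^0$. By (A.2),

$$\check x_{r+1}=\check x_r-\gamma K(\mu_r+\varrho_r),\qquad K\sum_r|\varrho_r|^2\le C\mathcal D.\tag{A.6}$$

Let $\Lambda_r:=\max_{rK\le t\le(r+1)K}|\mathbf x^t-\mathbf 1\check x_r|$. By (A.4), $\Lambda_r\le C(|\Pi X_r|+\gamma K|\mu_r|+\gamma\sum_{t\in I_r}|\mathbf u^t|)$. Since $\kappa_K\le CK$, we obtain

$$K\sum_{r<R}\Lambda_r^2\le C\gamma^2K^2(\mathcal M+\mathcal D).\tag{A.7}$$

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 3

If $r$ and $r'$ lie in the same period, then $|\mu_r|^2\le2|\mu_{r'}|^2+C\sum_kD_k^2$, where $k$ runs over that period. Choose $r'$ to minimize $|\mu_{r'}|$ and apply (A.5). This gives

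$$\sum_r\sum_{t\in I_r}\|\tilde v_t\|^2|\mu_r|^2\le2n\kappa_K\mathcal M+CK\mathcal D .$$

Square (A.4), with a factor $2$ on its first term, and sum over $t$. The claim follows from (A.3) and $\sum_t|\mathbf u^t|^2\le C\mathcal D$. ∎

### B.2 Proof of Lemma 4

Let $\mathcal Z:=K\sum_r\max_{rK\le t\le(r+1)K}|\mathbf z^t-\mathbf z^{rK}|^2$. The proof uses only $\theta\ge\gamma KL$ and

$$L^2\Bigl(\mathcal Z+K\mathcal V+\sum_{t<T}|\mathbf z^t-\mathbf x^t|^2\Bigr)\le C\theta^2(\mathcal M+\mathcal D).\tag{B.1}$$

For Algorithm 1, (B.1) follows from (A.7), Lemma 3 and $\kappa_K\le CK$.

Let $e_i^t:=m_i^t-\nabla f_i(z_i^t)$ and $\nu_i:=g_i-\nabla f_i$. Then

$$e_i^t=\beta e_i^{t-1}+\omega_i^t,\qquad\omega_i^t:=\nu_i(z_i^t,\xi_i^t)-\beta\nu_i(z_i^{t-1},\xi_i^t).$$

The variables $e_i^0$ and $\omega_i^t$ are centered and pairwise orthogonal. Assumption 1 gives

$$\mathcal W:=\sum_{t=1}^T|\boldsymbol\omega^t|^2\le2nTa^2\sigma^2+2L^2\mathcal V,\qquad n^2\sum_t|\bar e^t|^2=\sum_t|\mathbf e^t|^2\le\frac{n\sigma^2/b_0+\mathcal W}a.\tag{B.2}$$

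Since $\mathbf e^t-\mathbf e^{rK}=\sum_{l=rK+1}^t(\boldsymbol\omega^l-a\mathbf e^{l-1})$ and $aK\le1$,

$$K\sum_rD_r^2\le3L^2\mathcal Z+3K\mathcal W+3a^2K^2\sum_t|\mathbf e^t|^2\le3L^2\mathcal Z+6K\mathcal W+\frac{3naK^2\sigma^2}{b_0}.$$

Insert (B.1) and (B.2), and absorb $C\theta^2\mathcal D$ on the left. This proves (5).

For $\gamma KL\le1/2$, smoothness and (A.6) give

$$K\sum_r|\nabla f(\check x_r)|^2\le\frac{2\Delta}\gamma-\frac K2\sum_r|\mu_r+\varrho_r|^2+K\sum_r|\nabla f(\check x_r)-\mu_r-\varrho_r|^2 .$$

The middle term is at most $-\mathcal M/4+C\mathcal D$. For every $t\in I_r$,

$$|\nabla f(\check x_r)-\mu_r-\varrho_r|^2\le2|\bar e^t|^2+C\bigl(D_r^2+|\varrho_r|^2+L^2\Lambda_r^2+L^2|\mathbf z^t-\mathbf x^t|^2\bigr)$$

and $\frac12|\nabla f(\hat x^t)|^2\le|\nabla f(\check x_r)|^2+L^2\Lambda_r^2$. Summing over $t$ and applying (A.7), (B.1) and (B.2) proves (6). ∎

### B.3 Proof of Theorem 1

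Put $Q:=1+\theta^2/(aK)$. By Lemma 3 and the first condition in (7),

$$\frac{4L^2\mathcal V}{n^2a}\le\frac{\mathcal M}8+CQ\mathcal D+CK|\mu_0|^2 .$$

The hypotheses give $Q\theta^2\le2\delta$, $QaK\le2\delta$ and $Q\le CK$. They also give $K|\mathbf u^0|^2\le C|\mathbf m^0|^2$. Since $\|\nabla f_i(x^0)\|^2\le2L\Delta$, we have $|\mathbf m^0|^2\le n(2L\Delta+\sigma^2/b_0)$. Hence (5) yields

$$Q\mathcal D+K|\mu_0|^2\le C\delta(\mathcal M+aT\sigma^2)+CK\Bigl(L\Delta+\frac{\sigma^2}{b_0}\Bigr)\le C\delta\Bigl(\mathcal M+aT\sigma^2+\frac\Delta\gamma+\frac{\sigma^2}{ab_0}\Bigr).\tag{B.3}$$

Insert these bounds into (6) and choose $\delta$ small. ∎

### B.4 Proofs of Lemma 8 and Theorem 3

Let $\check x^t$ interpolate linearly between the points $\check x_r$ at the times $rK$. Write $\mathbf x^t=\mathbf 1\check x^t+\mathbf o^t$, so that $\mathbf o^0=0$. By (A.6) and (A.7),

$$\sum_t|\check x^{t+1}-\check x^t|^2\le2\gamma^2\mathcal M+C\gamma^2\mathcal D,\qquad\sum_t|\mathbf o^t|^2\le C\gamma^2K^2(\mathcal M+\mathcal D).$$

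By (14), the increments of $\mathbf z$ are those of $\mathbf x$ convolved with the kernel $H^{-1}(1-1/H)^k$, $k\ge0$. This kernel has $\ell_1$ norm $1$, and its first difference has $\ell_1$ norm $2/H$. Summing by parts in the term $\mathbf o$ gives

$$\mathcal V\le2n\sum_t|\check x^{t+1}-\check x^t|^2+\frac8{H^2}\sum_t|\mathbf o^t|^2,$$

which proves the first claim. Next, $\mathcal Z\le K^2\mathcal V$ and $\mathbf x^{t+1}-\mathbf z^{t+1}=(H-1)(\mathbf z^{t+1}-\mathbf z^t)$. Thus (B.1) holds with $\theta=\gamma HL$, and Appendix B.2 applies. This proves Lemma 8.

Under the conditions of Theorem 3 with $\delta$ small, $\mathcal V\le5n\gamma^2\mathcal M+C\gamma^2\mathcal D$. Hence $4L^2\mathcal V/(n^2a)\le\mathcal M/8+C\mathcal D$. Inequality (B.3) holds with $Q=1$ and $r_0=0$, and (8) follows as before. For the complexity bound, take $H=K/\delta$ and choose $a,\gamma,T,b_0$ as in the first paragraph of Appendix C.4. ∎

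## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Lemma 5

We use the following facts from [19, Lemmas 1 and 2]. There is a smooth bounded function $U:\mathbb R^2\to\mathbb R$, with bounded second derivatives, that vanishes when its first argument lies in $[-1/2,1/2]$. With $x_0:=1$, the gradient of $\sum_{k=1}^dU(x_{k-1},x_k)$ has norm greater than $1$ whenever $x_d=0$.

As in [20], give the odd terms to agent 1, the even terms to agent 2, and zero to the others. Evaluate these functions at $x/\tau$ and multiply them by $n\epsilon\tau$. With exact gradients and starting point $0$, Assumption 1 holds for $\tau=C\epsilon/L$ and $d=\lfloor M/C\rfloor$. Moreover, $\|\nabla f(x)\|>\epsilon$ whenever $x_d=0$.

Suppose all variables vanish beyond coordinate $k$ at the start of a round. During the round, the holder of term $k+1$ can activate coordinate $k+1$. It cannot go further, because it does not hold term $k+2$. The other agents stay within the first $k$ coordinates. Initially only coordinate $1$ is active, so accuracy requires $R+1\ge d$. ∎

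### C.2 Proof of Lemma 6

*Noise.* The covariance of $\nu(w,\xi)$ and $\nu(w',\xi)$ is $\frac{\sigma^2}2\frac{\sin u}u$, where $u=L(w-w')/(2\sigma)$. Since $1-\frac{\sin u}u\ge\frac17\min\{u^2,1\}$,

$$\mathbb E\bigl(\nu(w,\xi)-\beta\nu(w',\xi)\bigr)^2\ge\frac{a^2\sigma^2}2+\frac\beta{28}\min\{L^2(w-w')^2,\sigma^2\}.\tag{C.1}$$

*Response without feedback.* Put $t_0=t-W$. Let $\mathcal L$ map an $\mathbb R^n$-valued input $(m^l)_{t_0\le l\le t}$ to the iterates produced by the last two lines of (3), starting from $x^{t_0}=y^{t_0}=m^{t_0-1}=0$. Let $\|m\|_\infty$ be the largest absolute entry on this window, and let $\operatorname{TV}(m):=\sum_{l=t_0}^t\|m^l-m^{l-1}\|_\infty$. We claim that, for a network constant $C_1\ge1$,

$$\Bigl\|(\mathcal Lm)^l+\gamma\mathbf 1\sum_{k=t_0}^{l-1}\bar m^k\Bigr\|_\infty\le C_1\gamma K\operatorname{TV}(m),\qquad\operatorname{TV}(\mathcal Lm)\le C_1\gamma\bigl(W\|m\|_\infty+K\operatorname{TV}(m)\bigr).\tag{C.2}$$

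First let the input step from $0$ to a vector $g$ at time $t_1$. By (2), the errors $y^{l+1}-n\pi_{r+1}\bar g$, for $l\ge t_1$ and $l\in I_r$, have total norm at most $CK\|g\|_\infty$.

Let $\zeta^0=Kh_0$ and $\zeta^{l+1}=A^{(l)}\zeta^l+p_r$ for $l\in I_r$. By (4), $\zeta^{rK}=K(r\mathbf 1+h_r)$, so $\|\zeta^l-l\mathbf 1\|_\infty\le CK$. The vector $x^l+\gamma\bar g(\zeta^l-t_1\mathbf 1)$ has size at most $C\gamma K\|g\|_\infty$ at time $t_1$. Afterwards it changes only by row-stochastic mixing and by $\alpha$ times the errors above. This proves the first bound for a step, and superposition proves it in general.

Superposition also gives $\sum_l\|y^{l+1}\|\le C(W\|m\|_\infty+K\operatorname{TV}(m))$. By (2), $\sum_r\|(A_r-I)x^{rK}\|\le C\alpha\sum_l\|y^{l+1}\|$. These two estimates prove the second bound.

*Response with feedback.* In the second coordinate, $m=\lambda q+e$. The response to an input $e$ therefore solves $q=\mathcal Le+\lambda\mathcal Lq$. Define

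$$\|m\|_*:=\|m\|_\infty+\frac{C_1K}W\operatorname{TV}(m),$$

and assume $W\ge32nC_1^2K$. By (C.2), $\|\mathcal Lm\|_*\le2\gamma W\|m\|_*$. Since $\lambda=1/(18\gamma W)$, it follows that $\|q-\mathcal Le\|_*\le\frac18\|\mathcal Le\|_*$.

Suppose that $e\ge0$ and $\Sigma:=\sum_{l=t_0}^{t-1}\bar e^l\ge4C_1^2K\operatorname{TV}(e)$. Then (C.2) and $\|e\|_\infty\le\operatorname{TV}(e)$ give $\|\mathcal Le\|_*\le2\gamma\Sigma$. Also, every entry of $(\mathcal Le)^t$ is at most $-\frac34\gamma\Sigma$. Hence every entry of $q^t$ is at most $-\gamma\Sigma/2$, and

$$|\lambda\hat q^t|\ge\frac\Sigma{36W}.\tag{C.3}$$

*Conclusion.* In the actual run, $\partial_qf(\hat x^t)=\lambda\hat q^t$ is a linear combination of the independent centered variables $e_i^0$ and $\omega_i^l$. Let $\Gamma_i^l$ be the coefficient of $\omega_i^l$. Then

$$|\nabla f(\hat x^t)|^2\ge\sum_i\sum_{l=t_0}^{t-1}(\Gamma_i^l)^2\operatorname{Var}(\omega_i^l).$$

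To estimate the coefficients, first set every $\omega_i^l$ in the window to $1$. Then $e^{t_0+k}=\varepsilon_k\mathbf 1$ with $\varepsilon_k:=1+\beta+\dots+\beta^k$. Here $\operatorname{TV}(e)=\varepsilon_W$ and, by concavity, $\Sigma\ge W\varepsilon_W/2$. By (C.3) and the Cauchy–Schwarz inequality, $\sum(\Gamma_i^l)^2\gtrsim\varepsilon_W^2/(nW)$. Since $a\varepsilon_W\ge\frac12\min\{aW,1\}$, (C.1) gives (11).

Now let $aW\le1/2$, so that $\beta^W\ge1/2$. A single unit impulse at a time $l\in[t_0,t-W/2]$ has $\operatorname{TV}(e)\le2$ and $\Sigma\ge W/(4n)$. Thus $|\Gamma_i^l|\ge1/(144n)$. Inequality (C.1) and the subadditivity of $\min\{\cdot,\sigma^2\}$ give (12). ∎

### C.3 Proof of Lemma 7

We analyze the trajectory obtained by replacing the first term of (10) with $-G$, and check that it stays below $2\gamma GT$. It is then the true trajectory. In this proof, $O(\cdot)$ hides network constants.

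(i) Here $m^t=-G\mathbf 1$. By (A.1) and (A.2), for $t\in I_r$,

$$\mathbf u^t=O(\rho^rG),\qquad F_r=O(\rho^r\ell),\qquad\Pi X_r=O((r+1)\rho^r\ell).$$

Thus $w_i^t=\gamma Gt+O(\ell)\le2\gamma GT$ when $R\ge C$.

By (A.4), the increments equal $\gamma G\tilde v_t$ up to errors. Over the period starting at round $r$, the squares of these errors sum to $O((r+1)^2\rho^{2r}\ell^2)$. If $\chi=0$, the errors vanish. If $\chi>0$, then $\kappa_K\ge K/C$, and for $r\ge R/8$ this sum is at most $\frac14nPK\kappa_K\gamma^2G^2$. The claim follows from (A.5) and the triangle inequality.

(ii) Now $c=1$, $p_r=\mathbf 1$, $h_r=0$ and $X_r=w^{rK}$. Since $m^t=-G\mathbf 1+O(\vartheta G)$, (A.1) and (A.2) give

$$y^{t+1}=-G\mathbf 1+O(\vartheta G),\qquad\Pi X_r=O(\vartheta\ell).$$

For small $\vartheta_0$, this implies $w_i^t\le2\gamma GT$. It also implies, for all agents $i,i'$,

$$w_i^t-w_{i'}^{t'}=\gamma G(t-t')+O(\vartheta\ell)\qquad(|t-t'|\le K).\tag{C.4}$$

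In particular, $\bar w^{rK}$ advances by between $0.9\ell$ and $1.1\ell$ per round, and all $w_i^t$ with $t\in I_{r-1}\cup I_r$ lie within $2\ell$ of it. The corners of $\operatorname{tri}(\cdot/\ell)$ are $20\ell$ apart. So among any six consecutive indices $r\ge1$, there is one for which all these points lie on a single linear piece. For that $r$, (C.4) gives, with a common sign,

$$m^t-m^{rK-1}=\pm\frac{\vartheta G}4\Bigl(\frac{t-rK+1}K\,s+O(\vartheta)\Bigr),\qquad t\in I_{r-1}\cup I_r .$$

Let $Y_r:=\frac1K\sum_{t\in I_r}y^{t+1}$. Since $y^{t+1}-m^t$ is constant within each round,

$$\begin{aligned}
Y_r-B_rY_{r-1}&=\frac1K\sum_{t\in I_r}(m^t-m^{rK-1})-\frac1KB_r\sum_{t\in I_{r-1}}(m^t-m^{rK-1})\\
&=\pm\frac{\vartheta G}4\Bigl(\frac{K+1}{2K}s+\frac{K-1}{2K}B_rs+O(\vartheta)\Bigr).
\end{aligned}$$

The matrix $B_r^\top B_r$ is irreducible, doubly stochastic and positive semidefinite, so $\|B_rs\|<\|s\|$. Both $s$ and $B_rs$ are orthogonal to $\mathbf 1$, and $\Pi$ commutes with $B_r$. For small $\vartheta_0$, we conclude that

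$$\|\Pi Y_r\|+\|\Pi Y_{r-1}\|\ge\vartheta G/C.$$

Since $\gamma KY_r=A_rX_r-X_{r+1}$, some $k\in\{r-1,r,r+1\}$ has $\|\Pi X_k\|\ge\vartheta\ell/C$. The kernel of $\Pi(A_k-I)$ is $\operatorname{span}(\mathbf 1)$, as one sees by multiplying by the left Perron vector of $A_k$. Therefore

$$\|w^{kK+1}-w^{kK}\|\ge\|\Pi(A_k-I)X_k\|-\gamma\|\Pi y^{kK+1}\|\ge\vartheta\ell\Bigl(\frac1C-\frac CK\Bigr).$$

This proves the claim for large $K$. ∎

### C.4 Proof of Theorem 2

*Upper bound.* Take $a=\min\{n/(27S^2),\delta/K\}$ and the largest permitted $\gamma$. Let $T$ be the least multiple of $PK$ with $T\ge15M/(\gamma L)$, and let $b_0=T$. The first two terms of (8) are each at most $\epsilon^2/3$. So is the third for small $\epsilon$, because $1/a\le C(S^2+K)$, $T\ge M\max\{S,K\}/C$ and $M/S\to\infty$. Using $\kappa_K\le CK$ in (7) gives

$$\frac1{\gamma L}\lesssim\frac{\sqrt{\kappa_K}}nS+CK^{3/4}S^{1/2}+CK .$$

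*Lower bound.* Fix a tuning and a horizon $T$ that are $\epsilon$-accurate on every problem, and put $N:=T/M$. Lemma 5 gives $N\ge K/C$. It also shows that $R$ exceeds any given network constant when $\epsilon$ is small. If $K\ge S^2/C$, all three terms in (13) are at most $CK$, and we are done. Assume from now on that $K\le S^2/C$, with $C$ large.

Use (9) and (10) with $G^2=\min\{\Delta/(8\gamma T),4\epsilon^2\}$ and $\vartheta=\lambda=0$. By Lemma 7(i), $\|\nabla f(\hat x^t)\|\ge G$ at all times, so $G\le\epsilon$. Hence

$$G^2=\frac{\epsilon^2}{8\gamma LN},\qquad\gamma L\ge\frac1{8N}.\tag{C.5}$$

Keep this $G$. Let $W:=\lfloor\min\{c_1S^2/n,\,T/4\}\rfloor$, where $c_1$ is a small absolute constant. We may assume that $W/K$ exceeds any required network constant, and in particular that $W\ge\kappa_K$. We claim that

$$N^2\gtrsim\kappa_KW/n,\qquad N^4\ge K^3W/C.\tag{C.6}$$

If $W<1/(\gamma L)$, then $N\ge W/8$ by (C.5), and both claims hold. Otherwise Lemma 6 applies. Accuracy gives, on each problem, a time $t\ge T/2$ with $|\nabla f(\hat x^t)|^2\le3\epsilon^2$. For small $c_1$, (11) then forces $aW\le1/2$, so (12) is available.

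Take $\vartheta=0$. By (12) and Lemma 7(i),

$$\epsilon^2\gtrsim\frac W{n^2PK}\min\{nPK\kappa_K\gamma^2L^2G^2,\sigma^2\}.$$

For small $\epsilon$, the minimum cannot equal $\sigma^2$. Thus $N\gtrsim W\kappa_K\gamma L/n$, and (C.5) gives the first claim.

If $\chi>0$ or $K\le C$, then $\kappa_K\ge K/C$. Multiplying the first claim by $N^2\ge K^2/C$ gives the second.

In the remaining case, take $\vartheta=\min\{\gamma KL,\vartheta_0\}$. By (12) and Lemma 7(ii),

$$\epsilon^2\ge\frac W{CK}\min\{L^2\vartheta^2\ell^2,\sigma^2\}.$$

Again the minimum is not $\sigma^2$, so $N\ge W\vartheta^2\gamma LK/C$. If $\vartheta=\gamma KL$, then (C.5) gives $N^4\ge WK^3/C$. If $\vartheta=\vartheta_0$, it gives $N^2\ge WK/C$, and we multiply by $N^2\ge K^2/C$. This proves (C.6).

Finally, suppose that $T/4<c_1S^2/n$. Then $W\ge T/8$, and the first claim gives $T\gtrsim M^2/n$. This is impossible for small $\epsilon$, since $M/S\to\infty$. Hence $W\gtrsim S^2/n$, and (C.6) gives the remaining lower bounds. ∎

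## Appendix D. Proof of Proposition 1

For these parameters, the schedule of [15] is constant over the horizon. Its step size is $\eta=1/(16I)$, and $a=1-\beta=(32+\frac1{96I})\eta^2$.

Worker $k$ updates $d^{(k)}_t$ by the first line of (3) and sets $x^{(k)}_{t+1}=x^{(k)}_t-\eta d^{(k)}_t$. At the times $\tau\equiv1\pmod I$, it instead replaces $d^{(k)}_\tau$ by $\bar d_\tau$ and sets $x^{(k)}_{\tau+1}=\bar x_\tau-\eta\bar d_\tau$.

Take $g_{1,2}(x,\xi)=x/2\pm1/2+\nu(x,\xi)$, with $\nu$ from (9), and start at $0$. In one dimension these oracles are gradients of sample losses. The local gradients differ by $1$, and $f(x)=x^2/4$. Let $\omega_t^{(k)}$ be the innovations from Appendix B.2, and put $V_t:=\mathbb E[(\omega_t^{(1)})^2+(\omega_t^{(2)})^2]$.

Define $J_t:=x^{(1)}_t-x^{(2)}_t$ and $Q_t:=d^{(1)}_t-d^{(2)}_t-J_t/2$. Then $Q_\tau=-J_\tau/2$ and $J_{\tau+1}=0$. For $\tau<t<\tau+I$,

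$$Q_t=\beta Q_{t-1}+a+\omega_t^{(1)}-\omega_t^{(2)},\qquad J_{t+1}=(1-\eta/2)J_t-\eta Q_t .$$

Unrolling gives $J_{\tau+I}=\varrho J_\tau-h-Z$, where $0\le\varrho\le1$, $\mathbb EZ^2\le\sum_{\tau<t<\tau+I}V_t$, and

$$h=\eta\sum_{k=1}^{I-1}(1-\eta/2)^{I-1-k}(1-\beta^k)\asymp\frac1I .$$

On every sample path, one of $J_\tau$, $J_{\tau+I}$ and $Z$ therefore has absolute value at least $h/3$. Between times $\tau$ and $\tau+1$, some worker moves by at least half the gap between the two. By (C.1), $V_{\tau+1}\gtrsim\mathbb E\min\{J_\tau^2,1\}$, and the same holds at $\tau+I$. Hence

$$\sum_{t=\tau+1}^{\tau+I+1}V_t\gtrsim I^{-2}.$$

The averages satisfy $\bar x_{t+1}=(1-\eta/2)\bar x_t-\eta\bar e_t$ and $\bar e_t=\beta\bar e_{t-1}+\bar\omega_t$. For $I\le k\le I^2$, the coefficient of $\bar\omega_{t-k}$ in $\bar x_t$ has absolute value at least $2\beta^k(1-(1-\eta/2)^k)\gtrsim1$. By orthogonality, for all $t\ge I^2+2$,

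$$\mathbb E\bar x_t^2\gtrsim\sum_{k=I}^{I^2}V_{t-k}\gtrsim\frac1I\asymp T^{-1/3}.$$

Averaging over $t\le T=4I^3$ completes the proof. ∎
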